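\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,dsfont}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\one}{\mathds{1}}
\newcommand{\IL}{\mathbb{I}_{L}}
\newcommand{\IS}{\mathbb{I}_{*}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Exact Efficiency Limits of L-Estimators in Tobit Models with Endogeneity and Weakly Dependent Errors}
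\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the infimum of the asymptotic variance of two-stage L-estimators for the slopes of a Tobit model with an endogenous regressor. The regressors are i.i.d., with a continuously distributed index and with moment and rank conditions. The errors are strongly mixing at a polynomial rate, are independent of the regressors, and have a positive density with finite Fisher information. We compare the infimum with Cosslett's bound for i.i.d.\ errors plus the first-stage variance. Unlike in uncensored regression, optimal weights do not in general give efficiency. With matrix weights, the worst-case efficiency over designs is at least $1/2$ for log-concave errors, exactly $1/2$ for normal errors, and exactly $\nu/(2\nu+2)$ for Student's $t_\nu$ errors. With the scalar weights of Shukla, Dhar and Shalabh, it is zero for every error distribution in the model.
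\end{abstract}

\section{Introduction and Literature Review}
We study how precisely the slopes of the Tobit model
\begin{equation}\label{eq:model}
y_i=\max\{0,\ \tilde x_i^\top\alpha_0+w_i\gamma_0+\epsilon_i\},\qquad i=1,\ldots,n,
\end{equation}
can be estimated by averaging censored regression quantiles. Here $\tilde x_i\in\R^p$ is exogenous with first component $1$, and $w_i$ is endogenous. Censored regression quantiles are due to Powell \cite{Powell84,Powell86}. Endogeneity is commonly handled by a control function (see, e.g., \cite{SmithBlundell}, \cite{CFK} and the survey \cite{Survey}).

Shukla, Dhar and Shalabh \cite{SDS} combine the two. They add a least squares residual to the regressors, compute Powell's estimator at each level $\tau$, and integrate it against a scalar weight function. They obtain asymptotic normality under strong mixing and compare several weights by simulation. The variance depends on the weight, which raises two questions. How small can it be made, and is the best L-estimator efficient?

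\subsection{Background on the Efficiency of L-Estimators}
Without censoring, the best L-estimator is efficient under regularity conditions. This is known for the location model \cite{CGJ} and for linear regression (see \cite{Koenker84}, \cite{PortnoyKoenker} and \cite{ZhaoXiao}). Efficiency can be lost there by restricting the class, for instance to convex loss functions \cite{FKXS}.

For censored regression with i.i.d.\ errors of unknown law, Cosslett found the information bound \cite{Cosslett87} and an estimator attaining it \cite{Cosslett04}. Newey and Powell \cite{NeweyPowell} treat efficiency under a restriction on one conditional quantile. Portnoy \cite{Portnoy10} shows that Powell's estimator of a single quantile can be inferior to the Kaplan--Meier estimator. The work closest to ours is \cite{Powell86}, which gives the joint covariance of finitely many censored regression quantiles under i.i.d.\ errors and combines them to gain efficiency. To our knowledge, neither the limit of these gains nor its worst-case distance from Cosslett's bound has been determined, even with exogenous regressors and independent observations.

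\subsection{Our contribution}
All our results concern the slopes and use Assumptions \ref{a:design}--\ref{a:rank}. These require i.i.d.\ regressors with a continuous index and with moment and rank conditions. They also require strongly mixing errors, independent of the regressors, with a positive density of finite Fisher information.

First, we give the exact infimum of the asymptotic variance over compactly supported scalar weights, and over matrix weights (Theorem \ref{th:bound}). The matrix bound also holds for all uniformly Lipschitz, translation equivariant rules for combining the quantile slopes. We characterize when it equals the benchmark formed by Cosslett's bound and the first-stage variance. It is strictly worse for every slope if the first-stage error is independent of the instruments, has a positive density and enters the reduced form (Corollary \ref{cor:strict}).

Second, we find the size of the loss (Theorem \ref{th:constant} and Corollary \ref{cor:named}). With optimal matrix weights, the efficiency is at least $1/2$ for every log-concave error density and every design. Its infimum over designs is $1/2$ for normal, logistic and Laplace errors, and $\nu/(2\nu+2)$ for $t_\nu$ errors, so $1/4$ for Cauchy errors. The ordinary Gaussian Tobit model approaches the value $1/2$ as censoring becomes heavy (Example \ref{ex:gauss}).

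Third, scalar weights admit no such guarantee. For every error law there are designs, with $p=2$, in which every scalar weight estimates $\gamma_0$ with arbitrarily small efficiency (Theorem \ref{th:scalar}).

\subsection{Challenges}
At level $\tau$, Powell's estimator effectively uses only the observations whose censoring probability is below $\tau$. The design therefore changes with the level, and the limit process is no longer a rescaled Brownian bridge. After rescaling it still has independent increments, with a matrix-valued variance function. We can then use the classical method for regression with Brownian errors \cite{SacksYlvisaker}, applied to sample quantiles in \cite{Parzen}. The remaining task is to minimize the resulting efficiency over all designs. We reduce it to a pointwise inequality for the information in a censored observation (Lemma \ref{l:shape}), and construct designs that make the reduction sharp.

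\subsection{Outline of the Paper}
Section \ref{s:method} describes the estimators, and Section \ref{s:main} states the assumptions and results. Section \ref{s:examples} evaluates the bound in two examples, and Section \ref{s:concl} concludes. The proofs are in Section \ref{s:app}.

\medskip
\noindent\textbf{Notations:}
\begin{itemize}
\item $\E_nh=n^{-1}\sum_i h(x_i,\varepsilon_i)$ and $\Gn h=\sqrt n(\E_nh-\E h)$.
\item $\Rightarrow$ is weak convergence in the sense of \cite{vdVW}, and $\ell^\infty(\T)$ is the space of bounded functions on $\T$ with the supremum norm.
\item $M\succeq M_1$ means that $M-M_1$ is positive semidefinite, and $t^+=\max(t,0)$.
\item A prime denotes a derivative, understood almost everywhere.
\end{itemize}

\section{Methodology}\label{s:method}
\subsection{The Control Function}
As in \cite{SDS}, let $z_i=(z_{1,i},\tilde x_i^\top)^\top$ contain one excluded instrument, and suppose that
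\[
w_i=z_i^\top\delta_0+\vartheta_i,\qquad \epsilon_i=\rho_0\vartheta_i+\varepsilon_i .
\]
Write $x_i=(\tilde x_i^\top,w_i,\vartheta_i)^\top=(1,\xi_i^\top)^\top$, where $\xi_i\in\R^d$ and $d=p+1$. Then \eqref{eq:model} becomes $y_i=(x_i^\top\beta_0+\varepsilon_i)^+$ with $\beta_0=(\alpha_0^\top,\gamma_0,\rho_0)^\top$. From now on, ``the errors'' are the $\varepsilon_i$. The slope vector $\theta_0\in\R^d$ is $\beta_0$ without its intercept, and $e_\gamma$ is the coordinate vector with $e_\gamma^\top\theta_0=\gamma_0$. Let $\hat\delta_n$ be the least squares estimator of $\delta_0$, and obtain $\hat x_i$ from $x_i$ by replacing $\vartheta_i$ with $w_i-z_i^\top\hat\delta_n$.

\subsection{Scalar and Matrix L-estimators}
Let $F$, $f$ and $Q$ be the distribution function, density and quantile function of $\varepsilon_i$. Let $\beta_0(\tau)$ be $\beta_0$ with $Q(\tau)$ added to its intercept. The conditional censoring probability is
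\[
\pi=F(-x^\top\beta_0),
\]
and, for positive $f$, we have $x^\top\beta_0(\tau)>0$ exactly when $\pi<\tau$. The usable levels are those above $\tau_*=\inf\{\tau:\Prob(\pi<\tau)>0\}$.

Let $\T\subset(\tau_*,1)$ be a compact interval. Take a compact set $\mathscr B$, which may depend on $\T$, whose interior contains $\{\beta_0(\tau):\tau\in\T\}$. With $\ell_\tau(u)=u\{\tau-\one(u\le0)\}$, let
\[
\hat\beta_n(\tau)\in\operatorname*{arg\,min}_{\beta\in\mathscr B}\sum_{i=1}^n\ell_\tau\big(y_i-(\hat x_i^\top\beta)^+\big),\qquad\tau\in\T,
\]
be a jointly measurable selection, and let $\hat\theta_n(\tau)$ be its slope part.

A \emph{weight} is a $d\times d$ matrix $W$ of finite signed measures, supported on some such $\T$, whose total mass is the identity matrix. It defines the L-estimator
\[
\mathscr L_n(W)=\int W(d\tau)\,\hat\theta_n(\tau).
\]
The weight is \emph{scalar} if it is a single signed measure times the identity matrix. The smooth L-estimators in the theory of \cite{SDS}, normalized to have mass one, have scalar weights. So do trimmed and Winsorized means over $\T$.

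\section{Main Results}\label{s:main}
We first give the limit law of the slope process. We then state the variance bound and determine its worst-case efficiency.

\subsection*{Assumptions:}
\begin{assumption}\label{a:design}
The pairs $(z_i,\vartheta_i)$ are i.i.d., with $\E\|x\|^2<\infty$, $\E\|z\vartheta\|^2<\infty$ and $\E[z\vartheta]=0$.
\end{assumption}
\begin{assumption}\label{a:mix}
The sequence $(\varepsilon_i)$ is strictly stationary and independent of the sequence $(z_i,\vartheta_i)$. Its strong mixing coefficient at lag $k$ is $O(k^{-1-\eta})$ for some $\eta>0$.
\end{assumption}
\begin{assumption}\label{a:f}
The density $f$ is positive on $\R$ and locally absolutely continuous, and $\int f'^2/f<\infty$.
\end{assumption}
\begin{assumption}\label{a:rank}
The index $x^\top\beta_0$ has no atoms, and $\A(\tau)=\E[xx^\top\one(\pi<\tau)]$ is positive definite for every $\tau\in(\tau_*,1)$.
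\end{assumption}

\begin{remark}
The mixing rate is implied by condition (3.2) of \cite{SDS}. That paper also allows dependent regressors, which we do not. Our setting covers its simulation model, which has autoregressive errors, when the instrument is drawn at random. By a \emph{design} we mean a law of $(z,\vartheta)$ together with values of $(\delta_0,\beta_0)$ satisfying Assumptions \ref{a:design} and \ref{a:rank}.
\end{remark}

The error law enters the results through
\[
g(\tau)=f(Q(\tau)),\qquad \lambda(\tau)=\frac{g(\tau)}{\tau},\qquad \varphi(\tau)=-\tau\lambda'(\tau)=\frac{g(\tau)}{\tau}-g'(\tau).
\]
The design enters through $\bar\xi(\tau)=\E[\xi\mid\pi<\tau]$ and
\[
\Sigma(\tau)=\E\big[(\xi-\bar\xi(\tau))(\xi-\bar\xi(\tau))^\top\one(\pi<\tau)\big],\qquad T(\tau)=\frac{1-\tau}{\tau}\,\Sigma(\tau)^{-1},\qquad\tau>\tau_*.
\]
Since $a^\top\Sigma(\tau)a=\min_t\E[(a^\top\xi-t)^2\one(\pi<\tau)]$, the matrix $\Sigma$ is nondecreasing, and $\Sigma'\succeq0$ exists almost everywhere.

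Assumption \ref{a:rank} forces the coefficient of $z_1$ in the first stage to be nonzero. Hence $z=\Lambda x$ for a fixed matrix $\Lambda$ of full row rank. With $\Lambda_1$ denoting $\Lambda$ without its first column, the contribution of the first stage will be
\[
\D=\rho_0^2\,\Lambda_1^\top(\E zz^\top)^{-1}\E[\vartheta^2zz^\top](\E zz^\top)^{-1}\Lambda_1 .
\]

\subsection{Limit Law of the Slope Process}
Theorem \ref{th:limit} is a version of the limit theorems of \cite{Powell86} and \cite{SDS}. We prove it under our assumptions because the rest of the paper depends on the form of its covariance.

\begin{theorem}\label{th:limit}
Under Assumptions \ref{a:design}--\ref{a:rank}, $\sqrt n(\hat\theta_n(\cdot)-\theta_0)\Rightarrow G(\cdot)+N$ in $\ell^\infty(\T)^d$. Here $N\sim\mathcal N(0,\D)$ is independent of $G$, and $G$ is a continuous centered Gaussian process with
\begin{equation}\label{eq:cov}
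\E[G(\tau_1)G(\tau_2)^\top]=\frac{T(\max(\tau_1,\tau_2))}{\lambda(\tau_1)\lambda(\tau_2)}.
\end{equation}
In particular, $\sqrt n(\mathscr L_n(W)-\theta_0)\Rightarrow\mathcal N(0,\Omega(W))$, where $\Omega(W)=\Var(\int W(d\tau)G(\tau))+\D$.
\end{theorem}
\begin{proof}Given in Appendix B.1.\end{proof}

\subsection{The Exact Lower Bound}
For $a\in\R^d\setminus\{0\}$, define
\begin{align}
\IS&=\int_{\tau_*}^1\varphi^2\,\Sigma\,d\tau,\label{eq:IS}\\
\IL&=\int_{\tau_*}^1\varphi^2\,\Sigma\{\Sigma+\tau(1-\tau)\Sigma'\}^{-1}\Sigma\,d\tau,\label{eq:IL}\\
\iota(a)&=\int_{\tau_*}^1\frac{\varphi^2}{a^\top\Sigma^{-1}\{\Sigma+\tau(1-\tau)\Sigma'\}\Sigma^{-1}a}\,d\tau.\label{eq:iota}
\end{align}
By \eqref{eq:H} below, these are finite, the two matrices are positive definite, and $\iota(a)>0$. Theorem \ref{th:bound} identifies $\IL$ and $\iota(a)$ as the information available to matrix and scalar weights.

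\begin{theorem}\label{th:bound}
Under Assumptions \ref{a:design}--\ref{a:rank}, the following hold.
\begin{enumerate}
\item[(i)] Every weight satisfies $\Omega(W)\succeq\IL^{-1}+\D$. There are weights $W_k$ with continuous densities such that $\Omega(W_k)\to\IL^{-1}+\D$.
\item[(ii)] For $a\neq0$, the infimum of $a^\top\Omega(W)a$ over scalar weights is $1/\iota(a)+a^\top\D a$. It is unchanged if the weights are required to have continuous densities.
\item[(iii)] Fix $\T$, and let $\Psi_n$ map bounded Borel functions $h:\T\to\R^d$ to $\R^d$. Suppose that $\Psi_n(0)=0$, that $\Psi_n(h+b)=\Psi_n(h)+b$ for constant $b$, and that the $\Psi_n$ have a common Lipschitz constant for the supremum norm. Then every subsequential limit law of $\sqrt n(\Psi_n(\hat\theta_n)-\theta_0)$ is the convolution of $\mathcal N(0,\IL^{-1}+\D)$ with a probability measure.
\end{enumerate}
\end{theorem}
\begin{proof}Given in Appendix B.2.\end{proof}

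Part (iii) covers nonlinear rules such as the coordinatewise median of the slopes over the levels in $\T$.

\begin{remark}\label{r:bench}
The matrix $\IS$ is Cosslett's information \cite{Cosslett87} for the slopes when $x$ is observed and the errors are i.i.d.\ with unknown law, written in the variable $\tau=F(\varepsilon)$. Our benchmark is $\IS^{-1}+\D$. With i.i.d.\ errors, it is the variance obtained by fitting an efficient estimator to the observed regressors $(\tilde x,w,z_1)$ and converting its coefficients by means of $\hat\delta_n$. Indeed, identity \eqref{eq:gen} applies to that estimator too, and its influence function has mean zero given the regressors. We do not claim that the benchmark is optimal under serial dependence.
\end{remark}

If $\Sigma$ is constant, as in uncensored regression, then \eqref{eq:IS} and \eqref{eq:IL} agree. Corollary \ref{cor:strict} shows that the growth of $\Sigma$ is what causes a loss.

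\begin{corollary}\label{cor:strict}
Under Assumptions \ref{a:design}--\ref{a:rank}, $\IS\succeq\IL$, with equality if and only if $\varphi^2\Sigma'=0$ almost everywhere on $(\tau_*,1)$. Suppose in addition that $\vartheta$ is independent of $z$ and has a positive density on $\R$, and that $\gamma_0+\rho_0\ne0$. Then $\IS-\IL$ is positive definite.
\end{corollary}
\begin{proof}Given in Appendix B.2.\end{proof}

\subsection{Worst-Case Efficiency}
The best efficiencies available for $a^\top\theta_0$ with matrix and scalar weights are
\[
\operatorname{eff}(a)=\frac{a^\top(\IS^{-1}+\D)a}{a^\top(\IL^{-1}+\D)a},\qquad
\operatorname{eff}_{\rm sc}(a)=\frac{a^\top(\IS^{-1}+\D)a}{1/\iota(a)+a^\top\D a}.
\]
They satisfy $\operatorname{eff}_{\rm sc}(a)\le\operatorname{eff}(a)\le1$. For $s<0$, the density $f$ is \emph{$s$-concave} if $f^s$ is convex, and $0$-concave means log-concave. Theorem \ref{th:constant} gives a guarantee that depends neither on the design nor on its dimension.

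\begin{theorem}\label{th:constant}
Let Assumptions \ref{a:mix} and \ref{a:f} hold, and let $s\in(-1,0]$.
\begin{enumerate}
\item[(i)] Suppose that $f$ is $s$-concave, and that either $s\ge-1/\sqrt2$ or $f$ is symmetric. Then, for every design and every $a\ne0$,
\[
\IL\succeq\frac{1+s}{2}\,\IS\qquad\text{and}\qquad\operatorname{eff}(a)\ge\frac{1+s}2 .
\]
\item[(ii)] Suppose that $\varphi(1-u)$ is regularly varying as $u\downarrow0$ with index $-s/(1+s)$. Then the infimum of $\operatorname{eff}(e_\gamma)$ over designs with $p=2$ and $\Var(\rho_0\vartheta)=1$ is at most $(1+s)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}Given in Appendices B.3 and B.4.\end{proof}

\begin{corollary}\label{cor:named}
Under Assumption \ref{a:mix}, the infimum of $\operatorname{eff}(e_\gamma)$ over designs equals $1/2$ for normal, logistic and Laplace errors. For $t_\nu$ errors it equals $\nu/(2\nu+2)$, for every $\nu>0$.
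\end{corollary}
\begin{proof}Given in Appendix B.4.\end{proof}

Theorem \ref{th:scalar} shows that these guarantees need matrix weights. It allows the scalar weight to be chosen for $\gamma_0$ alone, with full knowledge of the model.

\begin{theorem}\label{th:scalar}
For every error sequence satisfying Assumptions \ref{a:mix} and \ref{a:f}, the infimum of $\operatorname{eff}_{\rm sc}(e_\gamma)$ over designs with $p=2$ and $\Var(\rho_0\vartheta)=1$ is zero.
\end{theorem}
\begin{proof}Given in Appendix B.4.\end{proof}

\section{Examples}\label{s:examples}
For a nonnegative, nondecreasing scalar function $S$ on $(0,1)$, write
\[
I_*[S]=\int\varphi^2S\,d\tau,\qquad I_L[S]=\int_{\{S>0\}}\frac{\varphi^2S}{1+\tau(1-\tau)S'/S}\,d\tau .
\]
When $\Sigma$ is diagonal, applying these functionals to its entries gives the entries of $\IS$ and $\IL$.

\begin{example}[Gaussian Tobit model]\label{ex:gauss}
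Let $F$ be standard normal, let $\xi$ have a nonsingular normal law, and let $\theta_0\ne0$. If the intercept tends to $-\infty$ with everything else fixed, then $\operatorname{eff}(a)\to1/2$ for every $a\neq0$. The calculation is in Appendix B.5.
\end{example}

\begin{example}[Half of the sample censored]
Let $F$ be logistic, so that $g(\tau)=\tau(1-\tau)$ and $\varphi(\tau)=\tau$, and let $\pi$ be uniform on $(0,1)$. Take a regressor with unit variance and zero coefficient that is independent of the others. It forms a diagonal block of $\Sigma$ equal to $S(\tau)=\tau$. The fraction of its second-stage information available to L-estimators is
\[
\frac{I_L[S]}{I_*[S]}=4\int_0^1\frac{\tau^3}{2-\tau}\,d\tau=32\log2-\frac{64}{3}\approx0.847 .
\]
\end{example}

\section{Conclusions}\label{s:concl}
Under Assumptions \ref{a:design}--\ref{a:rank}, the gain available from tuning the weight in \cite{SDS} is given exactly by \eqref{eq:iota}, and the resulting efficiency can be arbitrarily small. Matrix weights guarantee one half of the benchmark precision for log-concave errors and one quarter for Cauchy errors. Neither constant can be raised, even by the nonlinear rules of Theorem \ref{th:bound}(iii).

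We have not determined the sharp constant for asymmetric $s$-concave densities with $s<-1/\sqrt2$. We have also not treated serially dependent regressors. When both they and the errors are dependent, \eqref{eq:cov} acquires lagged terms and our argument does not apply.

\section{Appendix}\label{s:app}
Assumption \ref{a:f} gives $\int|f'|<\infty$, so $f$ is bounded and uniformly continuous and vanishes at $\pm\infty$. Also $g'=(f'/f)\circ Q\in L^2(0,1)$, so $g$ is absolutely continuous on $[0,1]$ with $g(0)=g(1)=0$. Since $\varphi^2=g'^2-(g^2/\tau)'$,
\begin{equation}\label{eq:H}
H(\tau):=\int_\tau^1\varphi^2=\int_\tau^1g'^2+\frac{g(\tau)^2}{\tau}>0,\qquad0<\tau<1 .
\end{equation}
The Cauchy--Schwarz inequality gives $g(\tau)^2/\tau\le\int_0^\tau g'^2$, so $H(0)=\int f'^2/f<\infty$.

\subsection*{B.1 Limit Law of the Slope Process}
Let $\psi_{\beta,\tau}(x,e)=x\,\one(x^\top\beta>0)\{\tau-\one(e\le x^\top(\beta-\beta_0))\}$.

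\begin{lemma}\label{l:equi}
Under Assumptions \ref{a:design}--\ref{a:rank}:
\begin{enumerate}
\item[(i)] $\sup\{\|\Gn\psi_{\beta,\tau}\|:\beta\in\R^{d+1},\tau\in\T\}=O_p(1)$.
\item[(ii)] If $r_n\to0$, then $\Gn(\psi_{\beta,t}-\psi_{\beta_0(\tau),\tau})=o_p(1)$, uniformly over $\tau,t\in\T$ and $\beta$ with $\|\beta-\beta_0(\tau)\|+|t-\tau|\le r_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Gn=\Gn^{(1)}+\Gn^{(2)}$, where $\Gn^{(2)}$ is the conditional expectation of $\Gn$ given the errors. Let $F_n$ be the empirical distribution function of the errors, and $B_n=\sqrt n(F_n-F)$. With $P_x$ the law of $x$,
\[
\Gn^{(2)}\psi_{\beta,\tau}=-\int x\,\one(x^\top\beta>0)\,B_n(x^\top(\beta-\beta_0))\,P_x(dx).
\]
We use Theorem 7.2 of \cite{Rio}. It states that, for a stationary real sequence with continuous $F$ and strong mixing coefficients $O(k^{-1-\eta})$, $B_n$ converges weakly in $\ell^\infty(\R)$ to a Gaussian process whose paths are uniformly continuous for the pseudometric $|F(u)-F(v)|$. Thus $\|B_n\|_\infty=O_p(1)$, which gives (i) for $\Gn^{(2)}$. Moreover, the modulus of continuity $\omega_n$ of $B_n$ satisfies $\omega_n(Lr_n)=o_p(1)$ for fixed $L$.

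Since $x^\top(\beta_0(\tau)-\beta_0)=Q(\tau)$, the contribution of $\Gn^{(2)}$ to (ii) is at most
\[
\omega_n(Lr_n)\E\|x\|+\|B_n\|_\infty\Big\{3\E[\|x\|\one(\|x\|>L)]+L\sup_q\Prob(|x^\top\beta_0-q|\le Lr_n)\Big\}.
\]
The index has no atoms, so this becomes negligible as $n\to\infty$ and then $L\to\infty$.

Now let $\mathcal H$ consist of the coordinates of the functions in (i), or of the differences in (ii). These functions are formed from coordinates of $x$, bounded constants and indicators of half-spaces by a fixed number of sums and products. Hence $\mathcal H$ has polynomial uniform covering numbers relative to the envelope $2\|x\|\ge2$. Given the errors, the summands of $\Gn^{(1)}$ are independent and centered. Symmetrization, Dudley's inequality \cite[Lemma 2.3.6 and Corollary 2.2.8]{vdVW} and the Cauchy--Schwarz inequality give
\[
\E\sup_{h\in\mathcal H}|\Gn^{(1)}h|\le C(\E\|x\|^2)^{1/2}\Big[\E\Big(\int_0^{\min(\sigma_n,1)}\sqrt{1+\log(1/u)}\,du\Big)^2\Big]^{1/2},
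\]
where $\sigma_n^2=\sup_{\mathcal H}\E_nh^2$. This completes (i). In case (ii),
\[
|h(x,e)|\le\|x\|\big\{r_n+\one(|x^\top\beta_0+Q(\tau)|\le r_n\|x\|)+\one(|e-Q(\tau)|\le r_n\|x\|)\big\}.
\]
The empirical distribution functions of the index and of the errors converge uniformly, in probability, to continuous limits. Truncating at $\|x\|\le L$ as above therefore shows that $\sigma_n=o_p(1)$. Bounded convergence completes (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:limit}}]
We use a quadratic approximation of the criterion, as in \cite[Chapter 11]{Pollard}.

\textbf{First step:} We remove the generated regressor. Let $e_{d+1}$ be the last coordinate vector. Then $\hat x_i=\Gamma_nx_i$, where $\Gamma_n=I-e_{d+1}(\hat\delta_n-\delta_0)^\top\Lambda$ tends to $I$ in probability. With $\hat\rho_n(\tau)$ the last coordinate of $\hat\beta_n(\tau)$, the vector
\begin{equation}\label{eq:gen}
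\tilde\beta_n(\tau):=\Gamma_n^\top\hat\beta_n(\tau)=\hat\beta_n(\tau)-\hat\rho_n(\tau)\Lambda^\top(\hat\delta_n-\delta_0)
\end{equation}
minimizes $\E_nm_{\beta,\tau}$ over $\Gamma_n^\top\mathscr B$, where
\[
m_{\beta,\tau}=\ell_\tau(y-(x^\top\beta)^+)-\ell_\tau(y)=\int_0^{(x^\top\beta)^+}\{\one(y\le t)-\tau\}\,dt .
\]
With probability tending to one, $\Gamma_n^\top\mathscr B$ lies in a fixed compact set and contains a fixed neighborhood of $\{\beta_0(\tau):\tau\in\T\}$.

\textbf{Second step:} We prove consistency. Integration along a segment gives
\begin{equation}\label{eq:segment}
m_{\beta+\Delta,\tau}-m_{\beta,\tau}=-\int_0^1\Delta^\top\psi_{\beta+t\Delta,\tau}\,dt .
\end{equation}
Since $m_{0,\tau}=0$, Lemma \ref{l:equi}(i) shows that $(\E_n-\E)m_{\beta,\tau}=o_p(1)$ uniformly on compact sets. Also,
\[
\E[m_{\beta,\tau}-m_{\beta_0(\tau),\tau}]=\E\int_{(x^\top\beta_0(\tau))^+}^{(x^\top\beta)^+}\{F(t-x^\top\beta_0)-\tau\}\,dt .
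\]
As $F$ is strictly increasing, the inner integral is positive unless its limits agree. If they agree almost surely, then $x^\top\beta=x^\top\beta_0(\tau)$ on $\{\pi<\tau\}$, and $\beta=\beta_0(\tau)$ by Assumption \ref{a:rank}. The expectation is continuous in $(\beta,\tau)$. Compactness now gives $\sup_\T\|\tilde\beta_n(\tau)-\beta_0(\tau)\|=o_p(1)$.

\textbf{Third step:} We linearize. Because $f$ is bounded and uniformly continuous and the index has no atoms, dominated convergence gives
\[
\E\psi_{\beta_0(\tau)+\Delta,\tau}=-g(\tau)\A(\tau)\Delta+o(\|\Delta\|)
\]
uniformly on $\T$. Put $Z_n(\tau)=\Gn\psi_{\beta_0(\tau),\tau}$. By \eqref{eq:segment} and Lemma \ref{l:equi}(ii),
\[
\E_n[m_{\beta_0(\tau)+\Delta,\tau}-m_{\beta_0(\tau),\tau}]=-\frac{\Delta^\top Z_n(\tau)}{\sqrt n}+\frac{g(\tau)}2\Delta^\top\A(\tau)\Delta+o_p\Big(\frac{\|\Delta\|}{\sqrt n}+\|\Delta\|^2\Big),
\]
uniformly over $\tau\in\T$ and $\|\Delta\|\le r_n$, for any $r_n\to0$. The matrix $g\A$ is continuous and uniformly positive definite on $\T$. Comparing the minimizer with $\Delta=0$ shows that it is uniformly $O_p(n^{-1/2})$. Comparing it next with $\Delta=n^{-1/2}(g\A)^{-1}Z_n$ gives
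\[
\sqrt n(\tilde\beta_n(\tau)-\beta_0(\tau))=\{g(\tau)\A(\tau)\}^{-1}Z_n(\tau)+o_p(1).
\]
The last $d$ coordinates of $\A(\tau)^{-1}x$ are $\Sigma(\tau)^{-1}(\xi-\bar\xi(\tau))$. Hence, by \eqref{eq:gen} and uniformly on $\T$,
\begin{align*}
\sqrt n(\hat\theta_n(\tau)-\theta_0)={}&\frac{\Sigma(\tau)^{-1}}{g(\tau)\sqrt n}\sum_{i=1}^n(\xi_i-\bar\xi(\tau))\one(\pi_i<\tau)\{\tau-\one(\varepsilon_i\le Q(\tau))\}\\
&+\rho_0\Lambda_1^\top(\E zz^\top)^{-1}\frac1{\sqrt n}\sum_{i=1}^nz_i\vartheta_i+o_p(1).
\end{align*}

\textbf{Fourth step:} We identify the limit. The variables $(\xi_i-\bar\xi(\tau))\one(\pi_i<\tau)$ and $z_i\vartheta_i$ have mean zero and are independent of all the errors and of the earlier regressors. The summands are therefore stationary, ergodic, square integrable martingale differences. Such sums are asymptotically normal with the covariance of one summand \cite{Billingsley}. Lemma \ref{l:equi}(ii) gives tightness and continuity of the limit.

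The two sums are uncorrelated, because $\tau-\one(\varepsilon_i\le Q(\tau))$ has mean zero and is independent of $x_i$. For $\tau_1\le\tau_2$, we have $\E[(\xi-\bar\xi(\tau_1))(\xi-\bar\xi(\tau_2))^\top\one(\pi<\tau_1)]=\Sigma(\tau_1)$. The covariance function of the first sum is thus
\[
\frac{\tau_1(1-\tau_2)}{g(\tau_1)g(\tau_2)}\,\Sigma(\tau_2)^{-1},
\]
which is \eqref{eq:cov}.
\end{proof}

\subsection*{B.2 The Exact Lower Bound}
Let $\mathcal P=\{\tau_1<\cdots<\tau_k\}\subset(\tau_*,1)$ be a grid. Set $\tau_{k+1}=1$, $\lambda(1)=0$ and $T(1)=0$, and define
\[
l_j=\lambda(\tau_j)-\lambda(\tau_{j+1}),\qquad T_j=T(\tau_j)-T(\tau_{j+1}),\qquad \mathbb I_{\mathcal P}=\sum_{j=1}^kl_j^2\,T_j^{-1}.
\]
Each $T_j$ is positive definite, since $(1-\tau)/\tau$ is strictly decreasing and $\Sigma^{-1}$ is nonincreasing. So is $\mathbb I_{\mathcal P}$, since $l_k>0$.

\begin{lemma}\label{l:grid}
There are matrices $C_j$, summing to the identity, such that $G_{\mathcal P}=\sum_jC_jG(\tau_j)$ satisfies
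\[
\Var(G_{\mathcal P})=\Cov(G(\tau_i),G_{\mathcal P})=\mathbb I_{\mathcal P}^{-1},\qquad i=1,\ldots,k.
\]
Moreover, $\IL\succeq\mathbb I_{\mathcal P}$, and $\mathbb I_{\mathcal P}\to\IL$ along the dyadic grids $\mathcal P=2^{-m}\mathbb Z\cap(\tau_*,1)$.
\end{lemma}
\begin{proof}
Let $Y_j=\lambda(\tau_j)G(\tau_j)-\lambda(\tau_{j+1})G(\tau_{j+1})$, with the last term zero for $j=k$. By \eqref{eq:cov}, the $Y_j$ are independent with variances $T_j$. Put
\[
G_{\mathcal P}=\mathbb I_{\mathcal P}^{-1}\sum_jl_jT_j^{-1}Y_j .
\]
Replacing $G$ by a constant vector $b$ turns $Y_j$ into $l_jb$ and $G_{\mathcal P}$ into $b$, so the coefficients sum to the identity. The two covariance identities follow from $\lambda(\tau_i)G(\tau_i)=\sum_{j\ge i}Y_j$ and $\lambda(\tau_i)=\sum_{j\ge i}l_j$.

Differentiation gives $-T'=\tau^{-2}\Sigma^{-1}\{\Sigma+\tau(1-\tau)\Sigma'\}\Sigma^{-1}$. Hence
\begin{equation}\label{eq:clock}
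\IL=\int_{\tau_*}^1\lambda'^2(-T')^{-1}d\tau,\qquad\iota(a)=\int_{\tau_*}^1\frac{\lambda'^2}{-a^\top T'a}\,d\tau .
\end{equation}
On $[\tau_j,\tau_{j+1}]$, absolute continuity gives $l_j=-\int\lambda'$, and monotonicity gives $T_j\succeq\int(-T')$. Therefore, with integrals over this interval,
\begin{align*}
l_j^2\,a^\top T_j^{-1}a&=\sup_b\{2l_ja^\top b-b^\top T_jb\}\\
&\le\int\sup_b\{-2\lambda'a^\top b+b^\top T'b\}\,d\tau=\int\lambda'^2a^\top(-T')^{-1}a\,d\tau .
\end{align*}
Summing over $j$ gives $\IL\succeq\mathbb I_{\mathcal P}$.

For a dyadic grid, $a^\top\mathbb I_{\mathcal P}a$ is the integral of the step function equal to $(2^ml_j)^2a^\top(2^mT_j)^{-1}a$ on $[\tau_j,\tau_{j+1})$. This function converges to $\lambda'^2a^\top(-T')^{-1}a$ wherever $\lambda$ and $T$ are differentiable. Fatou's lemma gives $\liminf a^\top\mathbb I_{\mathcal P}a\ge a^\top\IL a$, which proves the convergence.
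\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:bound}}]
Fix $\T$, and take nested grids $\mathcal P_m\subset\T$ with dense union. For $m\le m_1$, Lemma \ref{l:grid} gives
\[
\Var(G_{\mathcal P_m}-G_{\mathcal P_{m_1}})=\mathbb I_{\mathcal P_m}^{-1}-\mathbb I_{\mathcal P_{m_1}}^{-1}.
\]
Thus $\mathbb I_{\mathcal P_m}^{-1}$ decreases to a limit $V\succeq\IL^{-1}$, and $G_{\mathcal P_m}$ converges in $L^2$ to some $G_*\sim\mathcal N(0,V)$. By continuity, $\Cov(G(\tau),G_*)=V$ for every $\tau\in\T$. Since all these variables are jointly Gaussian,
\begin{equation}\label{eq:indep}
G_*,\quad N\quad\text{and the process }G(\cdot)-G_*\text{ on }\T\text{ are independent.}
\end{equation}

(i) For $W$ supported on $\T$, we have $\int W(d\tau)G(\tau)=G_*+\int W(d\tau)(G(\tau)-G_*)$. So \eqref{eq:indep} gives the lower bound. The discrete weights of Lemma \ref{l:grid} on dyadic grids approach it. Because \eqref{eq:cov} is continuous, their atoms can be replaced by narrow continuous bumps with an arbitrarily small change in variance.

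(ii) The scalar process $a^\top G$ has covariance \eqref{eq:cov} with $a^\top Ta$ in place of $T$. Apply the proofs of Lemma \ref{l:grid} and of (i) to this process, using the second formula in \eqref{eq:clock}.

(iii) The maps $\tilde\Psi_n(h)=\sqrt n\,\Psi_n(h/\sqrt n)$ have the same three properties as $\Psi_n$, and
\[
\sqrt n(\Psi_n(\hat\theta_n)-\theta_0)=\tilde\Psi_n(\sqrt n(\hat\theta_n-\theta_0)).
\]
The space of continuous functions on $\T$ is separable. By a diagonal argument and the common Lipschitz constant, every subsequence has a further subsequence and a limit map $\Psi$ such that $\tilde\Psi_n(h_n)\to\Psi(h)$ whenever $h_n\to h$ uniformly and $h$ is continuous. The map $\Psi$ is translation equivariant. By the extended continuous mapping theorem \cite[Theorem 1.11.1]{vdVW}, the limit law is that of
\[
\Psi(G+N)=G_*+N+\Psi(G-G_*).
\]
The claim follows from \eqref{eq:indep} and $V\succeq\IL^{-1}$.
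\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:strict}}]
For $B\succeq0$, the matrix $\Sigma-\Sigma(\Sigma+B)^{-1}\Sigma$ is positive semidefinite. It vanishes only when $B=0$, and it is positive definite when $B$ is. This proves the first assertion. Since $H>0$, the second follows once we show that $\Sigma'$ is positive definite almost everywhere.

The index is a linear function of $z$ plus $(\gamma_0+\rho_0)\vartheta$. Hence $\pi$ has a positive density $f_\pi$ on $(0,1)$, and, for almost every $\tau$, the law of $z$ given $\pi=\tau$ is equivalent to its marginal law. Differentiating the moments that define $\Sigma$ gives
\begin{equation}\label{eq:dSigma}
\Sigma'(\tau)=f_\pi(\tau)\,\E[(\xi-\bar\xi(\tau))(\xi-\bar\xi(\tau))^\top\mid\pi=\tau].
\end{equation}
Given $\pi=\tau$, the vector $x$ lies in the $d$-dimensional space $\beta_0(\tau)^\perp$. Its conditional support spans that space, because the support of $z=\Lambda x$ spans $\R^d$. So if $a^\top\Sigma'(\tau)a=0$, the linear form $a^\top(\xi-\bar\xi(\tau))$ in $x$ equals $t\,x^\top\beta_0(\tau)$ for some constant $t$. On $\{\pi<\tau\}$ this form has mean zero, whereas $x^\top\beta_0(\tau)>0$. Hence $t=0$ and $a=0$.
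\end{proof}

\subsection*{B.3 The Efficiency Guarantee}
In this subsection and the next, $r=1/(1+s)\ge1$.

\begin{lemma}\label{l:shape}
Under the conditions of Theorem \ref{th:constant}(i),
\[
\tau(1-\tau)\varphi(\tau)^2\le(2r-1)H(\tau)\quad\text{for almost every }\tau\in(0,1).
\]
\end{lemma}
\begin{proof}
Let $k=g^{1/r}$. Then $k'=(1+s)(f^{s-1}f')\circ Q$, which is nonincreasing by $s$-concavity. So $k$ is concave, with $k(0)=k(1)=0$. Fix a point $\tau$ at which $k$ is differentiable, write $g$ for $g(\tau)$, and put $v=-g'(\tau)/g=-rk'(\tau)/k(\tau)$. Then $\varphi(\tau)=g\,(1/\tau+v)$, and concavity gives
\[
-r/\tau\le v\le r/(1-\tau).
\]

\textbf{Case 1:} $v\ge0$. On $(\tau,1)$, the function $k$ is nonincreasing and $|k'|\ge|k'(\tau)|$. Hence
\begin{equation}\label{eq:tail}
\int_\tau^1g'^2\ge r^2|k'(\tau)|\int_\tau^1k^{2r-2}|k'|=\frac{r\,v\,g^2}{2r-1}.
\end{equation}
By \eqref{eq:H}, it suffices to show that
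\[
rv+\frac{2r-1}{\tau}-\tau(1-\tau)\Big(\frac1\tau+v\Big)^2\ge0 .
\]
The left side is concave in $v$. It equals $1+(2r-2)/\tau$ at $v=0$, and $(r-1)^2+(2r-2)/\tau$ at $v=r/(1-\tau)$. Both values are nonnegative.

\textbf{Case 2:} $v<0$. Put $t=-\tau v\in(0,r]$, so that $\tau(1-\tau)\varphi^2\le(1-t)^2g^2/\tau$. The condition $s\ge-1/\sqrt2$ is equivalent to $(r-1)^2\le2r-1$. Under it,
\[
(1-t)^2\le\max\{1,(r-1)^2\}\le2r-1,
\]
and the claim follows from $H(\tau)\ge g^2/\tau$.

If instead $f$ is symmetric, then $k(\tau)=k(1-\tau)$, and $k'(\tau)>0$ forces $\tau<1/2$. Applying \eqref{eq:tail} at $1-\tau$ gives $\int_\tau^1g'^2\ge r|v|g^2/(2r-1)$. Therefore
\[
(2r-1)H(\tau)\ge(rt+2r-1)\frac{g^2}{\tau}\ge(t^2+1)\frac{g^2}\tau\ge(1-t)^2\frac{g^2}{\tau}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:constant}(i)}]
Let $B=\tau(1-\tau)\Sigma'$. By Lemma \ref{l:shape}, Fubini's theorem and the monotonicity of $\Sigma$,
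\[
\int_{\tau_*}^1\varphi^2B\,d\tau\preceq(2r-1)\int_{\tau_*}^1H\Sigma'\,d\tau=(2r-1)\int_{\tau_*}^1\varphi(u)^2\int_{\tau_*}^u\Sigma'(\tau)\,d\tau\,du\preceq(2r-1)\IS .
\]
For real $t$, expanding $\{\Sigma-t(\Sigma+B)\}(\Sigma+B)^{-1}\{\Sigma-t(\Sigma+B)\}\succeq0$ gives
\[
\Sigma(\Sigma+B)^{-1}\Sigma\succeq2t\Sigma-t^2(\Sigma+B).
\]
Multiplying by $\varphi^2$ and integrating yields $\IL\succeq(2t-2rt^2)\IS$. The choice $t=1/(2r)$ gives $\IL\succeq\IS/(2r)$. Hence $\IL^{-1}+\D\preceq2r(\IS^{-1}+\D)$.
\end{proof}

\subsection*{B.4 Least Favorable Designs}
Both constructions use one family of designs. Let $\kappa>0$. Let $c$, $u$ and $\vartheta$ be independent, where $c$ is bounded and has a density, $u\sim\mathcal N(0,1)$ and $\vartheta\sim\mathcal N(0,\kappa^{-2})$. Set
\[
\tilde x=(1,c+\kappa u)^\top,\qquad z_1=u,\qquad w=u+\vartheta,\qquad\beta_0=(0,-1,\kappa,-\kappa)^\top .
\]
Then $x^\top\beta_0=-c$, $\pi=F(c)$ and $\Var(\rho_0\vartheta)=1$. Assumption \ref{a:design} is immediate, and Assumption \ref{a:rank} holds because $\xi$ has a density.

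Let $\Pi(\tau)=\Prob(\pi<\tau)$ and $S(\tau)=\Pi(\tau)\Var(c\mid\pi<\tau)$, with $S=0$ where $\Pi=0$. Writing $\xi=M(c,u,\vartheta)^\top$, we have
\[
\Sigma=M\operatorname{diag}(S,\Pi,\kappa^{-2}\Pi)M^\top,\qquad M^{-1}e_\gamma=(-\kappa,1,0)^\top .
\]
Consequently,
\begin{equation}\label{eq:family}
e_\gamma^\top\IS^{-1}e_\gamma=\frac{\kappa^2}{I_*[S]}+\frac1{I_*[\Pi]},\qquad
e_\gamma^\top\IL^{-1}e_\gamma=\frac{\kappa^2}{I_L[S]}+\frac1{I_L[\Pi]}.
\end{equation}
Since $z_1=w-\vartheta$, we have $\Lambda_1e_\gamma=(1,0,0)^\top$. So $e_\gamma^\top\D e_\gamma$ is the reciprocal of the residual variance of $u$ after linear projection on $(1,c+\kappa u)$, that is,
\begin{equation}\label{eq:familyD}
e_\gamma^\top\D e_\gamma=1+\kappa^2/\Var(c).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{th:constant}(ii)}]
The function $\varphi(1-\cdot)^2$ is regularly varying at zero with index $2r-2\ge0$. Karamata's theorem \cite[Section 1.5.6]{BGT} gives $H(\tau)\sim(1-\tau)\varphi(\tau)^2/(2r-1)$ as $\tau\uparrow1$. Hence
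\[
b(\tau):=\tau(1-\tau)\varphi(\tau)^2/H(\tau)\longrightarrow2r-1 .
\]
For $t\in(1/2,1)$, let $\Pi=0$ on $(0,1/4]$, $\Pi=H(t)/H$ on $[1/2,t]$ and $\Pi=1$ on $[t,1)$, and interpolate linearly on $[1/4,1/2]$. This is an absolutely continuous distribution function, and $c=Q(\pi)$ is bounded and has a density. On $(1/2,t)$ we have $\tau(1-\tau)\Pi'/\Pi=b$.

Put $L_t=\int_{1/2}^t\varphi^2/H=\log\{H(1/2)/H(t)\}$, which tends to infinity as $t\uparrow1$. The levels outside $[1/2,t]$ contribute $O(H(t))$ to both $I_*[\Pi]$ and $I_L[\Pi]$. Therefore
\begin{align*}
I_*[\Pi]&=H(t)\{L_t+O(1)\},\\
I_L[\Pi]&=H(t)\Big\{\int_{1/2}^t\frac{\varphi^2}{H(1+b)}\,d\tau+O(1)\Big\}=H(t)\Big\{\frac{L_t}{2r}+o(L_t)\Big\}.
\end{align*}
Thus $I_L[\Pi]/I_*[\Pi]\to1/(2r)$ and $I_*[\Pi]\to0$. For fixed $t$, \eqref{eq:family} and \eqref{eq:familyD} give
\[
\lim_{\kappa\downarrow0}\operatorname{eff}(e_\gamma)=\frac{1+1/I_*[\Pi]}{1+1/I_L[\Pi]},
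\]
and the right side tends to $1/(2r)=(1+s)/2$ as $t\uparrow1$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:named}}]
All these densities are symmetric and satisfy Assumption \ref{a:f}. The normal, logistic and Laplace densities are log-concave. In standard form and near $\tau=1$, they have $\varphi(\tau)\sim Q(\tau)$, $\varphi(\tau)=\tau$ and $\varphi(\tau)=1/\tau$, respectively. Each is slowly varying in $1-\tau$, so both parts of Theorem \ref{th:constant} apply with $s=0$.

For $t_\nu$, take $s=-1/(\nu+1)$. Then $f(q)^s$ is proportional to the convex function $(\nu+q^2)^{1/2}$. Also $\varphi(\tau)\sim(\nu+1)/Q(\tau)\sim C(1-\tau)^{1/\nu}$, and $1/\nu=-s/(1+s)$. Both parts apply again, and $(1+s)/2=\nu/(2\nu+2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:scalar}}]
We choose a design in which $\gamma_0$ combines two coefficients whose information lies at different quantile levels. For $R>0$, put
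\[
\kappa^2=R^2H(F(R+1))/4,\qquad h=\kappa/R .
\]
Let the law of $c$ be the equal mixture of the uniform laws on $[-h,0]$ and $[R,R+1]$. Then $\Var(c)\ge R^2/4$.

For $\tau\ge F(R+1)$ we have $S(\tau)=\Var(c)$, so $I_*[S]\ge\kappa^2$. For $\tau\ge F(0)$ we have $\Pi(\tau)\ge1/2$, so $I_*[\Pi]\ge H(F(0))/2$. By \eqref{eq:family} and \eqref{eq:familyD},
\[
e_\gamma^\top(\IS^{-1}+\D)e_\gamma\le2+H(0)+\frac{2}{H(F(0))}=:C_F,
\]
which does not depend on $R$.

On the other hand, $S(\tau)\le h^2$ for $\tau\le F(R)$. Dropping the term containing $\Sigma'$ in \eqref{eq:iota} gives
\[
\iota(e_\gamma)\le\int_{\tau_*}^1\frac{\varphi^2}{\kappa^2/S+1/\Pi}\,d\tau\le\frac{h^2}{\kappa^2}H(0)+H(F(R))=\frac{H(0)}{R^2}+H(F(R)).
\]
Hence $\operatorname{eff}_{\rm sc}(e_\gamma)\le C_F\,\iota(e_\gamma)\to0$ as $R\to\infty$.
\end{proof}

\subsection*{B.5 The Gaussian Tobit Model}
\begin{proof}[\textbf{Proof of the claim in Example \ref{ex:gauss}}]
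Write $\xi=\E\xi+MZ$, with $Z$ standard normal and $M$ chosen so that $-x^\top\beta_0=\mu+\sigma Z_1$. Here $\mu\to\infty$, while $M$, $\sigma>0$ and $\D$ are fixed. Put $q=Q(\tau)$ and $\zeta=(q-\mu)/\sigma$. Then
\[
\Sigma=M\operatorname{diag}(S_1,S_2,\ldots,S_2)M^\top,\qquad S_1=F(\zeta)\Var(Z_1\mid Z_1<\zeta),\qquad S_2=F(\zeta).
\]
Dominated convergence gives $I_*[S_j]\to0$, so $\D$ is negligible. It remains to show that $I_L[S_j]/I_*[S_j]\to1/2$ for $j=1,2$. This ratio is the mean of $1/(1+b_j)$, where
\[
b_j(q)=\frac{F(q)(1-F(q))}{f(q)}\,\frac{d\log S_j}{dq},
\]
under the probability density in $q$ proportional to $\varphi^2f(q)S_j$.

Here $\varphi=q+f(q)/F(q)$ lies between $q^+$ and $1+|q|$, and $S_1\le S_2\le\exp\{-\min(\zeta,0)^2/2\}$. As $\zeta\to-\infty$, the expansion of Mills' ratio and \eqref{eq:dSigma} give
\[
S_1\sim f(\zeta)|\zeta|^{-3},\qquad S_2\sim f(\zeta)|\zeta|^{-1},\qquad\frac{d\log S_j}{d\zeta}\sim|\zeta| .
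\]
The function $q\mapsto\{q^2+\min(\zeta,0)^2\}/2$ has second derivative between $1$ and $1+\sigma^{-2}$, and is minimized at $q_\mu=\mu/(1+\sigma^2)$. Comparison with the mass of $|q-q_\mu|\le1$ therefore shows that $|q-q_\mu|>\sqrt\mu$ has probability $O(\mu^Ce^{-\mu/2})$ for some $C$. Uniformly on $|q-q_\mu|\le\sqrt\mu$,
\[
b_j(q)\sim\frac{|\zeta|}{\sigma q}=\frac{\mu-q}{\sigma^2q}\longrightarrow1 .
\]
Since $0\le1/(1+b_j)\le1$, its mean tends to $1/2$.
\end{proof}

\end{document}
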